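\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Reward-Biased Posterior Sampling and the Minimax Regret\\ of Linear Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of linear contextual bandits whose contexts are chosen by an adaptive adversary. For every dimension $d\ge2$, number of arms $K\ge2$ and horizon $T\ge1$, it is of order
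\[
\min\Big\{T,\ \min\{d\log(1+K/d),\,d^2\}^{1/4}\sqrt{dT\log(1+\sqrt T/d)}\Big\}.
\]
This improves the $\mathcal O(d\sqrt T\log T)$ bound obtained by reward-biased maximum likelihood estimation, and it sharpens both the upper and the lower bounds of Jin (2026). The upper bound also holds with high probability and needs only noise of bounded variance. It comes from a reward-biased form of posterior sampling and minimax duality. The resulting policy is not computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that acts on its best guess of an unknown parameter may stop collecting the data that would correct the guess. \citet{kumar} met this difficulty in adaptive control by adding to the log-likelihood a term that favors parameters with a large optimal reward. \citet{hung} carried this reward-biased maximum likelihood estimate (RBMLE) over to linear bandits with $K$ arms, whose contexts $x_{t,a}\in\R^d$ are chosen by an adaptive adversary. Their policy, LinRBMLE, adds a multiple of $\max_a\theta^\top x_{t,a}$ to a regularized Gaussian log-likelihood and acts greedily on the maximizer. Their main theorem states that, with probability at least $1-\delta$, its regret after $T$ rounds is
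\begin{equation}\label{eq:source}
\mathcal O\big(d\sqrt T\log(T/\delta)\big).
\end{equation}

Other policies have smaller guarantees in the same model. Regression-based methods and Feel-Good Thompson sampling have expected regret $\mathcal O(\sqrt{\min\{K,d\}\,dT\log T})$ \citep{squarecb,misspec,zhang}. The correct polynomial order was found by \citet{jin}, who observed that a ridge estimate needs only a few corrections, each along a displayed context, to remain accurate on all displayed contexts. For $K\le d$ and $T\ge d^2$, Jin places the minimax regret between constant multiples of
\begin{equation}\label{eq:jin}
K^{1/4}\sqrt{dT}\qquad\text{and}\qquad K^{1/4}\sqrt{dT}\,\log^{3/4}T .
\end{equation}
For $K>d$ the corresponding bounds differ by a factor of up to $\log T\,\log^{1/4}d$. For $T$ much smaller than $d^2$, the dimension-free bounds $\Omega(K^{1/4}T^{3/4})$ and $\mathcal O(K^{1/2}T^{3/4})$ of \citet{abelong} differ by a power of $K$.

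This paper closes all of these gaps (see Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We introduce Reward-Biased Posterior Sampling (RBPS), which samples from a posterior tilted by the exponential of the regret. Together with minimax duality, it turns an analysis in expectation into a worst-case bound with an exponential tail, even for heavy-tailed noise.
\item We prove the upper bound stated in the abstract (Theorem~\ref{thm:upper}). The main new tool is a ridge regression of the unknown parameter on the identities of the optimal arms of a random set of past rounds. It avoids the cost $\log(KT)$ of naming a correction.
\item We prove a matching lower bound for all $d,K\ge2$ and $T\ge1$ (Theorem~\ref{thm:lower}). In particular, neither expression in \eqref{eq:jin} is sharp. The true order there is $K^{1/4}\sqrt{dT\log(eT/d^2)}$.
\end{itemize}

\begin{table}[t]
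\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Range & Earlier lower bound & Earlier upper bound & Exact order (this paper)\\ \hline
$K\le d$, $T\ge d^2$ & $K^{1/4}\sqrt{dT}$ & $K^{1/4}\sqrt{dT}\log^{3/4}T$ & $K^{1/4}\sqrt{dT\log\frac{eT}{d^2}}$\\ \hline
$d\le K\le2^d$, $T\ge d^2$ & $\big(\frac{d^3\log K}{\log 2d}\big)^{1/4}\sqrt T$ & $(d^3\log K)^{1/4}\sqrt T\log T$ & $\big(d^3\log\frac{eK}d\big)^{1/4}\sqrt{T\log\frac{eT}{d^2}}$\\ \hline
$K\le d$, $K\le T\le d^2$ & $K^{1/4}T^{3/4}$ (large $d$) & $K^{1/2}T^{3/4}$ & $K^{1/4}T^{3/4}$\\ \hline
\end{tabular}
\caption{Minimax regret up to constants. The earlier bounds shown are those of \citet{jin} in the first two rows and of \citet{abelong} in the third. Jin's upper bounds apply whenever $T\ge d$. Section~\ref{sec:related} discusses further results.}
\label{tab}
\end{table}

\section{Problem Setup}\label{sec:setup}

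Let $d,K\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\R^d$. In round $t$ the learner sees a \emph{menu} of contexts $x_{t,1},\dots,x_{t,K}\in\mathbb B$, pulls an arm $a_t\in[K]$, and receives a reward $r_t$. Put $x_t:=x_{t,a_t}$. Let $\F_t$ be the information available just before $a_t$ is chosen: the earlier menus, arms and rewards, and the current menu.

An \emph{environment} $\omega$ consists of a parameter $\theta=\theta_\omega\in\mathbb B$, a rule for drawing each menu given the past, and a rule for drawing each reward given $\F_t$ and $a_t$, such that
\begin{equation}\label{eq:model}
\E[r_t\mid\F_t,a_t]=\theta^\top x_t,\qquad \operatorname{Var}(r_t\mid\F_t,a_t)\le1 .
\end{equation}
This includes the $1$-sub-Gaussian model of \citet{hung}. The menu rule is arbitrary, so it may be tailored to $\theta$, as in \citet{jin}. Rules with a private random state are covered by integrating that state out.

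Let $a_t^*$ be the smallest maximizer of $\theta^\top x_{t,a}$, and let $x_t^*:=x_{t,a_t^*}$. The cumulative regret and the minimax regret are
\[
\Reg(T):=\sum_{t=1}^T\theta^\top(x_t^*-x_t),\qquad \Reg^*(d,K,T):=\inf_\pi\sup_\omega\E\,\Reg(T),
\]
where $\pi$ ranges over randomized policies. We write $\|x\|_A^2:=x^\top Ax$, use natural logarithms, and set
\[
m:=\min\{K,d\},\qquad H:=d\log(1+K/d),\qquad \Gamma=\Gamma_T:=d\log(1+\sqrt T/d).
\]
The function $y\mapsto y\log(1+c/y)$ is increasing for $c>0$, and $y/(1+y)\le\log(1+y)\le y$. Hence
\begin{equation}\label{eq:facts}
H\ge m\log\Big(1+\frac Km\Big)\ge m\log2>1,\qquad \frac12\le\Gamma\le\sqrt T,\qquad d\log\Big(1+\frac T{d\Gamma}\Big)\le2\Gamma .
\end{equation}
For the last inequality, put $y=\sqrt T/d$ and note that $1+y^2/\log(1+y)\le(1+y)^2$.

\section{RBPS for Standard Linear Bandits}\label{sec:upper}

We first derive and analyze a policy for a given prior on a finite model. Minimax duality and rounding then remove the prior and the finiteness.

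\subsection{Policy Derivation}\label{sec:derivation}

Fix $T$ and finite sets $\mathcal X\subset\mathbb B$ and $\mathcal Y\subset\R$. A \emph{finite environment} is defined as in Section~\ref{sec:setup}, except that its contexts lie in $\mathcal X$, its rewards lie in $\mathcal Y$, and the variance condition is replaced by $\E[r_t^2\mid\F_t,a_t]\le4$. Let $\nu$ be a finitely supported prior on finite environments.

A policy $\pi$ determines a joint law $P$ of $\omega\sim\nu$ and the transcript of the $T$ rounds. For a bias $\alpha\ge0$, define
\begin{equation}\label{eq:tilt}
\frac{dQ}{dP}:=\frac{e^{\alpha\Reg(T)}}{\E_Pe^{\alpha\Reg(T)}},\qquad \mu_t:=Q(\omega\in\cdot\mid\F_t),\qquad\kappa:=\KL(Q\,\|\,P).
\end{equation}
We call $\pi$ an \emph{RBPS policy} if in each round it does the following.
\begin{enumerate}
\item Draw an environment $\omega'$ from the biased posterior $\mu_t$.
\item Pull the arm that is optimal for $\theta_{\omega'}$.
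\end{enumerate}
Equivalently, its arm probabilities satisfy
\begin{equation}\label{eq:rbps}
\pi_t(a)=\mu_t(a_t^*=a)\qquad\text{almost surely, for all $t\le T$ and $a\in[K]$.}
\end{equation}
Since $Q$ depends on $\pi$, this is a fixed-point condition. Appendix~\ref{app:exist} shows that it has a solution.

\begin{remark}
The exponent in \eqref{eq:tilt} is the RBMLE bias $\alpha\max_a\theta^\top x_{t,a}$, minus $\alpha$ times the mean reward collected, summed over all rounds. A posterior biased by past optimal rewards is used by \citet{zhang}. Here future rounds enter as well, and the purpose of the bias is the identity
\begin{equation}\label{eq:gibbs}
\log\E_Pe^{\alpha\Reg(T)}=\alpha\,\E_Q\Reg(T)-\kappa .
\end{equation}
For $\alpha=0$, RBPS is Thompson sampling.
\end{remark}

\subsection{Regret Bound for RBPS}\label{sec:bound}

Given $\F_t$, the parameter $\theta$ and the optimal arms $a_1^*,\dots,a_t^*$ are known functions of $\omega$. Let
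\[
\bar\theta_t:=\E_{\mu_t}\theta,\qquad\Sigma_t:=\sum_a\pi_t(a)x_{t,a}x_{t,a}^\top,\qquad V_t:=2\Gamma I+\sum_{s<t}x_sx_s^\top .
\]
By \eqref{eq:rbps}, the immediate regret of an arm drawn from $\pi_t$, averaged over an independent $\omega\sim\mu_t$, is
\[
R_t:=\E_{\mu_t}\big[(\theta-\bar\theta_t)^\top x_t^*\big].
\]

For scalar or vector functions of $\omega$, write $\langle f,g\rangle:=\E_{\mu_t}[f^\top g]$, with norm $\|\cdot\|_{\mu_t}$. Operators on $L^2(\mu_t)$ act on vector functions coordinatewise. For $s\le t$, let $\Pi_s$ be conditional expectation given $a_s^*$ under $\mu_t$. For a set $S_t\subseteq[t-1]$ of \emph{marked} rounds, put
\[
G:=\sum_{s\in S_t}\Pi_s,\qquad W:=(I+G)^{-1}.
\]
Let $\mathcal C_t$ be the list of \emph{cells} $C=\{\omega:a_s^*=a\}$, one for each $(s,a)\in S_t\times[K]$. Write $p_C:=\mu_t(C)$ and $\theta_C:=\E_{\mu_t}[\theta\mid C]$. Cells with $p_C=0$ contribute zero to all sums. Define
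\begin{gather*}
v_t:=\E_{\mu_t}\|\theta-\bar\theta_t\|_{\Sigma_t}^2,\qquad
w_t:=\tr(V_t^{-1}\Sigma_t),\qquad
e_t:=\big\|\Pi_tWV_t^{1/2}(\theta-\bar\theta_t)\big\|_{\mu_t}^2,\\
\gamma_t:=\sum_{C\in\mathcal C_t}\|\Pi_tW\one_C\|_{\mu_t}^2,\qquad
J_t:=\sum_{C\in\mathcal C_t}\frac{mp_C}{1+mp_C}\,\|\theta_C-\bar\theta_t\|_{\Sigma_t}^2 .
\end{gather*}

\begin{lemma}\label{lem:immediate}
For every choice of $S_t$,
\[
R_t\le\sqrt{mv_t}\qquad\text{and}\qquad R_t\le\sqrt{w_te_t}+\sqrt{(\tfrac14+\gamma_t)J_t}.
\]
\end{lemma}

The next lemma controls the sums of these five quantities when the marks are random. The marks are used only in the analysis.

\begin{lemma}\label{lem:budgets}
Mark each round with probability $q\in(0,1]$, independently of everything else, and let $S_t$ be the set of marked rounds before $t$. With expectations over $Q$ and the marks, and sums over $t\le T$:
\begin{itemize}
\item[(a)] $\sum\E v_t\le49\Gamma+96\kappa$;
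\item[(b)] $\sum\E w_t\le8\Gamma+2\kappa$;
\item[(c)] $\sum\E e_t\le400(\Gamma+\kappa)/q$;
\item[(d)] $\sum\E\gamma_t\le2T$;
\item[(e)] $\sum\E J_t\le144\,qT(H+m\kappa)$.
\end{itemize}
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:immediate} and~\ref{app:budgets}.

\begin{remark}
The first inequality of Lemma~\ref{lem:immediate} is the usual information-ratio argument \citep{russo,zhang,neu}. In the second, $Wf$ is the residual of a ridge regression of $f$ on the indicators of the cells. Thus $e_t$ measures the part of $\theta$ that the current optimal arm would explain and the marked ones leave unexplained. More marks reduce (c) and increase (e), and balancing the two gives the exponent $1/4$.

Two features remove the logarithms. The marks are random, so no one has to guess their times. The regression is additive over marked rounds, so each mark can be charged separately to an entropy of size $\mathcal O(H)$. Shannon entropy would charge $m\log K$ instead.
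\end{remark}

For $y\ge0$, define
\[
B_T(y):=77\,\min\{H+my,\ m^2\}^{1/4}\sqrt{T(\Gamma_T+y)} .
\]

\begin{proposition}\label{prop:bayes}
Every RBPS policy satisfies $\E_Q\Reg(T)\le B_T(\kappa)$. In particular, Thompson sampling has Bayesian regret at most $B_T(0)$ under every prior $\nu$ as above. If $\ell>0$ and $\alpha=\ell/B_T(\ell)$, then $\E_Pe^{\alpha\Reg(T)}\le e^\ell$.
\end{proposition}

We now return to the general model of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1]$ and $\ell:=\log(e/\delta)$. There is a policy, depending only on $d$, $K$ and $\delta$, such that for every environment and every $T\ge1$, with probability at least $1-\delta$,
\[
\Reg(T)\le12B_T(\ell)=\mathcal O\Big(\min\{H+m\ell,\ m^2\}^{1/4}\sqrt{T(\Gamma_T+\ell)}\Big).
\]
The same policy satisfies $\E\Reg(T)\le8B_T(\ell)$. Taking $\delta=1$ gives
\[
\E\Reg(T)=\mathcal O\big(\min\{H,d^2\}^{1/4}\sqrt{T\Gamma_T}\big).
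\]
\end{theorem}

Appendix~\ref{app:upper} proves Proposition~\ref{prop:bayes} and Theorem~\ref{thm:upper}.

\begin{remark}
For every $K$ and $T\ge2$, the bound is $\mathcal O\big(\sqrt{dT(d\log T+\log(1/\delta))}\big)$, which already improves \eqref{eq:source}. For $K\le d$ and fixed $\delta$, the gain over \eqref{eq:source} is at least of order $K^{-1/4}\sqrt{d\log T}$. The gain over the expected regret bounds of \citet{jin} is at least of order $\log^{1/4}T$ for $K\le d$, and of order $\sqrt{\log T}$ for $K>d$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} makes no claim about the LinRBMLE index itself. Its policy is a minimax strategy of a very large game, and RBPS serves to bound the value of that game. Like the policies of \citet{jin}, it does not run in polynomial time.
\end{remark}

\section{A Matching Lower Bound for Standard Linear Bandits}\label{sec:lower}

In this section the noise is standard Gaussian. We follow the plan of \citet{jin}: draw $\theta$ from a Gaussian prior, split time into blocks, hide one good arm in each block, and track the trace of the posterior precision. We make two main changes. Each menu is a random rotation of a fixed code, which gives the exact dependence on $K$. The contexts also grow in length as the precision grows, which gives the factor $\sqrt{\log T}$. Geometrically growing contexts were used for that purpose by \citet{lwz}.

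\subsection{Derivation of the Adversary}\label{sec:adversary}

A \emph{code} is a list of unit vectors $u_1,\dots,u_M\in\R^k$. In its \emph{planted problem} with known amplitude $\beta\ge0$, an index $i_*$ is drawn uniformly from $[M]$, and pulling $a\in[M]$ returns $\beta u_a^\top u_{i_*}$ plus standard Gaussian noise. The code is \emph{$h$-hard} if every policy satisfies
\[
\frac1n\sum_{t=1}^n\E\,u_{a_t}^\top u_{i_*}\le\frac34\qquad\text{whenever }n\beta^2\le h .
\]

\begin{lemma}\label{lem:code}
There is a universal $c>0$ such that, for all $k\ge1$ and $K\ge2$, some code in $\R^k$ is $h$-hard with
\[
2\le M\le K,\qquad\tfrac12\le h\le k^2,\qquad\log M\le3\sqrt h,\qquad h\ge c\min\{k\log(1+K/k),\,k^2\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:code}. Fix such a code for $k:=\lfloor d/2\rfloor$. Given $z,\Delta>0$, let
\[
\rho:=\frac{z}{\sqrt{k+z^2}},\qquad\psi:=\frac\Delta{\rho\sqrt k}=\Delta\sqrt{\frac1k+\frac1{z^2}} .
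\]
The \emph{augmented past} of a block consists of the learner's random seed, the earlier transcript, and the variables $(Y,O,i_*)$ of earlier blocks, defined below. Suppose that, given the augmented past, $\theta\sim\mathcal N(\widehat\theta,\Lambda^{-1})$. The adversary builds a block of $n$ rounds as follows.
\begin{enumerate}
\item Choose $A\in\R^{d\times k}$ with $A^\top\widehat\theta=0$, $A^\top\Lambda^{-1}A=I_k$ and $\|A\|_{\rm op}^2\le2\tr(\Lambda)/d$.
\item Draw a fresh $\xi\sim\mathcal N(0,I_k)$ and put $Y:=\rho A^\top\theta+\sqrt{1-\rho^2}\,\xi$.
\item Draw $i_*$ uniformly from $[M]$. Draw $O$ uniformly among the orthogonal $k\times k$ matrices with $Ou_{i_*}=Y/\|Y\|$.
\item Show the contexts $\psi AOu_1,\dots,\psi AOu_M$ for $n$ rounds, with repetitions if $M<K$.
\end{enumerate}

\subsection{Regret Lower Bound}

\begin{lemma}\label{lem:block}
The matrix $A$ exists. Suppose that $z^2\ge1536\sqrt h$ and $n\Delta^2\le h/16$. Then, for every policy and given the augmented past:
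\begin{itemize}
\item[(a)] the regret in the block has mean at least $n\Delta/16$ and second moment at most $(3n\Delta)^2$;
\item[(b)] the posterior of $\theta$ given the augmented past of the next block is Gaussian, with precision $\Lambda'$ satisfying $\tr\Lambda'\le(1+4z^2/d)\tr\Lambda$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for all $d,K\ge2$, $T\ge1$ and every policy, some environment with standard Gaussian noise has
\[
\E\Reg(T)\ge c\,\min\Big\{T,\ \min\{H,d^2\}^{1/4}\sqrt{T\Gamma_T}\Big\}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:lower}. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with the trivial bound $\Reg(T)\le2T$, give the main conclusion.

\begin{corollary}
For all $d,K\ge2$ and $T\ge1$, up to universal constant factors,
\[
\Reg^*(d,K,T)\asymp\min\Big\{T,\ \min\{d\log(1+K/d),\,d^2\}^{1/4}\sqrt{dT\log(1+\sqrt T/d)}\Big\}.
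\]
The same holds if the noise is required to be $1$-sub-Gaussian, or standard Gaussian.
\end{corollary}

\begin{remark}
For $T\ge d^2$, Theorem~\ref{thm:lower} improves the lower bounds of \citet{jin} by a factor of order $\sqrt{\log(eT/d^2)}$. For $d^2\le K\le2^d$ it gains a further factor of order $\log^{1/4}d$.
\end{remark}

\section{Related Work}\label{sec:related}

Reward biasing goes back to \citet{kumar}. Finite-time bounds were given by \citet{liu} for multi-armed bandits and by \citet{hung} for linear and generalized linear bandits. The order \eqref{eq:source} is also attained by optimistic policies \citep{abbasi}. \citet{oh} cap the quadratic bonus of LinRBMLE and obtain gap-dependent bounds with the same worst-case order. Under bounded variance, regret of order $d\sqrt T$ up to logarithms was known \citep{lisun}.

When the menus are fixed in advance, the regret is $\sqrt{dT}$ up to logarithmic factors \citep{auer,chu}. In that setting, and under their own normalization, \citet{lwz} prove the lower bound $\Omega(\sqrt{dT\log K\log(T/d)})$ for $K\le2^{d/2}$, together with a nearly matching upper bound. For adaptive menus and $T\ge d^3$, the upper bounds of \citet{squarecb}, \citet{misspec} and \citet{zhang} already have the right order when $K$ is bounded or exponential in $d$.

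The closest work is \citet{jin}. The exponent $1/4$ in finite dimension is due to that paper, as are the block structure, the correlated hidden arm and the product construction in the lower bound. Our marked rounds play the role of Jin's corrections. Jin runs an expert algorithm over all sequences of corrections, which costs $\log(KT)$ for each one.

From the Bayesian side, we build on the information ratio of \citet{russo} and its contextual version \citep{neu}. The passage from Bayesian to worst-case regret follows \citet{bdkp} and \citet{ls}. The latter also replace Shannon entropy by general concave potentials, and sums of marginal entropies appear in \citet{bs}. Measuring information about a blurred parameter, as in Lemma~\ref{lem:budgets}(a), is an idea of \citet{dong}. \citet{frss} derive high-probability bounds from minimax arguments with Hellinger distances. Random update times were used to remove a factor $\log T$ in online classification by \citet{alon}. Our codes are built from classical quadratic-phase sequences \citep{alltop}. A factor analogous to $\log(K/d)$ is known to be tight for bandits with expert advice \citep{ito}.

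\section{Conclusion}

We have found the minimax regret of linear contextual bandits with adaptive contexts, up to universal constants and for all $d,K\ge2$ and $T\ge1$. The same order is attainable at any fixed confidence level under bounded variance. We do not know whether a polynomial-time policy attains it, a question raised by \citet{jin}. Our proof also uses the linearity of the mean reward, so it leaves the generalized linear case open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}.
\bibitem[Abe and Long(1999)]{abelong} Abe, N.; and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}.
\bibitem[Alltop(1980)]{alltop} Alltop, W. O. 1980. Complex sequences with low periodic correlations. \emph{IEEE Transactions on Information Theory} 26.
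\bibitem[Alon et~al.(2021)]{alon} Alon, N.; Ben-Eliezer, O.; Dagan, Y.; Moran, S.; Naor, M.; and Yogev, E. 2021. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}.
\bibitem[Auer(2002)]{auer} Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR} 3.
\bibitem[Bubeck et~al.(2015)]{bdkp} Bubeck, S.; Dekel, O.; Koren, T.; and Peres, Y. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}.
\bibitem[Bubeck and Sellke(2020)]{bs} Bubeck, S.; and Sellke, M. 2020. First-order Bayesian regret analysis of Thompson sampling. In \emph{ALT}.
\bibitem[Chu et~al.(2011)]{chu} Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. In \emph{AISTATS}.
\bibitem[Dong and Van~Roy(2018)]{dong} Dong, S.; and Van Roy, B. 2018. An information-theoretic analysis for Thompson sampling with many actions. In \emph{NeurIPS}.
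\bibitem[Foster et~al.(2020)]{misspec} Foster, D. J.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}.
\bibitem[Foster and Rakhlin(2020)]{squarecb} Foster, D. J.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}.
\bibitem[Foster et~al.(2022)]{frss} Foster, D. J.; Rakhlin, A.; Sekhari, A.; and Sridharan, K. 2022. On the complexity of adversarial decision making. In \emph{NeurIPS}.
\bibitem[Hung et~al.(2021)]{hung} Hung, Y.-H.; Hsieh, P.-C.; Liu, X.; and Kumar, P. R. 2021. Reward-biased maximum likelihood estimation for linear stochastic bandits. In \emph{AAAI}. arXiv:2010.04091.
\bibitem[Ito(2024)]{ito} Ito, S. 2024. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}.
\bibitem[Jin(2026)]{jin} Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
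\bibitem[Kumar and Becker(1982)]{kumar} Kumar, P. R.; and Becker, A. 1982. A new family of optimal adaptive controllers for Markov chains. \emph{IEEE Transactions on Automatic Control} 27.
\bibitem[Lattimore and Szepesv\'ari(2019)]{ls} Lattimore, T.; and Szepesv\'ari, C. 2019. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}.
\bibitem[Li and Sun(2024)]{lisun} Li, X.; and Sun, Q. 2024. Variance-aware decision making with linear function approximation under heavy-tailed rewards. \emph{TMLR}.
\bibitem[Li et~al.(2019)]{lwz} Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}. arXiv:1904.00242.
\bibitem[Liu et~al.(2020)]{liu} Liu, X.; Hsieh, P.-C.; et al. 2020. Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits. In \emph{ICML}. arXiv:1907.01287.
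\bibitem[Neu et~al.(2022)]{neu} Neu, G.; Olkhovskaya, J.; Papini, M.; and Schwartz, L. 2022. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. In \emph{NeurIPS}.
\bibitem[Oh and Lee(2026)]{oh} Oh, M.-h.; and Lee, H. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.
\bibitem[Russo and Van~Roy(2016)]{russo} Russo, D.; and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. \emph{JMLR} 17.
\bibitem[Zhang(2022)]{zhang} Zhang, T. 2022. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science} 4.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Existence of the Policy (\ref{eq:rbps})}\label{app:exist}

There are finitely many histories $\tau$ that end with a menu. A policy assigns a distribution on $[K]$ to each of them, so the policies form a finite product of simplices.

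Let $L_\omega(\tau)$ be the product of the probabilities that $\omega$ gives to the successive menus and rewards in $\tau$. Let $\Xi^\pi_\omega(\tau)$ be the expectation of $e^{\alpha\Reg(T)}$ when $\pi$ and $\omega$ continue play from $\tau$. It is a polynomial in $\pi$ and is at least $1$. For $\tau$ ending with the $t$-th menu, define
\[
\pi'(a\mid\tau):=\frac{\sum_\omega\nu(\omega)L_\omega(\tau)\,\Xi_\omega^\pi(\tau)\,\one\{a_t^*=a\}}{\sum_\omega\nu(\omega)L_\omega(\tau)\,\Xi_\omega^\pi(\tau)}
\]
if $\sum_\omega\nu(\omega)L_\omega(\tau)>0$, and $\pi'(a\mid\tau):=1/K$ otherwise.

The map $\pi\mapsto\pi'$ is continuous, so it has a fixed point by Brouwer's theorem. If $Q(\tau)>0$, the learner's own past probabilities cancel in Bayes' formula, and the ratio equals $Q(a_t^*=a\mid\tau)$. The fixed point therefore satisfies \eqref{eq:rbps}. \qed

\section{Proof of Lemma \ref{lem:immediate}}\label{app:immediate}

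Write $X:=x_t^*$ and $\tilde\theta:=\theta-\bar\theta_t$, so that $R_t=\langle X,\tilde\theta\rangle$. We have $\Pi_tX=X$, and $\E_{\mu_t}XX^\top=\Sigma_t$ by \eqref{eq:rbps}. Let $U:=(\Sigma_t^+)^{1/2}X$, where $\Sigma_t^+$ is the pseudoinverse. Then, $\mu_t$-almost surely,
\[
X=\Sigma_t^{1/2}U,\qquad\Pi_tU=U,\qquad\E_{\mu_t}UU^\top\preceq I,\qquad\|U\|_{\mu_t}^2=\operatorname{rank}\Sigma_t\le m .
\]
The Cauchy--Schwarz inequality gives $R_t=\langle U,\Sigma_t^{1/2}\tilde\theta\rangle\le\sqrt{mv_t}$.

For the second bound, $I=W+WG$ and $W$ is self-adjoint, so
\begin{equation}\label{eq:split}
R_t=\langle X,W\tilde\theta\rangle+\langle WX,G\tilde\theta\rangle .
\end{equation}
The first term equals $\langle V_t^{-1/2}X,\ \Pi_tWV_t^{1/2}\tilde\theta\rangle$ and is at most $\sqrt{w_te_t}$.

Put $\beta_C:=\E_{\mu_t}[\one_C\,WU]\in\R^d$. Since $G\tilde\theta=\sum_C\one_C(\theta_C-\bar\theta_t)$, the second term of \eqref{eq:split} is
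\begin{equation}\label{eq:cs}
\sum_C\beta_C^\top\Sigma_t^{1/2}(\theta_C-\bar\theta_t)\le\Big(\sum_C\Big(\frac1{mp_C}+1\Big)\|\beta_C\|^2\Big)^{1/2}\sqrt{J_t}.
\end{equation}
We bound the two parts of the sum separately. As $G\succeq0$ and $y/(1+y)^2\le1/4$ for $y\ge0$,
\[
\sum_C\frac{\|\beta_C\|^2}{p_C}=\sum_{s\in S_t}\|\Pi_sWU\|_{\mu_t}^2=\langle U,WGWU\rangle\le\frac m4 .
\]
Also $\beta_C=\E_{\mu_t}[(\Pi_tW\one_C)\,U]$, and $\|u^\top U\|_{\mu_t}\le1$ for every unit vector $u$. Hence $\|\beta_C\|\le\|\Pi_tW\one_C\|_{\mu_t}$, and $\sum_C\|\beta_C\|^2\le\gamma_t$. Substituting both bounds in \eqref{eq:cs} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:budgets}}\label{app:budgets}

Expectations here are over $Q$ and the marks. Let $b_t$ be the indicator that round $t$ is marked. Write $\E_t$ for expectation given $\F_t$ and all the marks, and let $\F_{T+1}$ be the whole transcript. Then $\E_t\mu_{t+1}=\mu_t$. We first prove three auxiliary lemmas.

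For laws on a finite set, let $D^2(p,p'):=\sum(\sqrt p-\sqrt{p'})^2$. We use the standard facts that $D$ is a metric, that $D^2$ is jointly convex, and that $\mathrm{TV}^2\le D^2\le\KL$. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ pointwise,
\begin{equation}\label{eq:change}
\E_pf\le2\E_{p'}f+2(\max f)\,D^2(p,p')\qquad\text{for }f\ge0 .
\end{equation}

Let $P_{t,\omega}$ and $Q_{t,\omega}$ be the laws of $o_t:=(a_t,r_t)$ given $(\omega,\F_t)$ under $P$ and $Q$. For a distribution $\sigma$ on the support of $\mu_t$, let $P_{t,\sigma}$ and $Q_{t,\sigma}$ be their mixtures over $\omega\sim\sigma$. Put
\[
\epsilon_t(\sigma):=\sum_\omega\sigma(\omega)D^2(P_{t,\omega},Q_{t,\omega}),\qquad\epsilon_t:=\epsilon_t(\mu_t).
\]
The chain rule for relative entropy gives
\begin{equation}\label{eq:eps}
\sum_t\E\epsilon_t\le\sum_t\E\KL(Q_{t,\omega}\|P_{t,\omega})\le\kappa .
\end{equation}

\begin{lemma}\label{lem:shift}
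For every such $\sigma$,
\[
\|\E_\sigma\theta-\bar\theta_t\|_{\Sigma_t}^2\le48\big(D^2(Q_{t,\sigma},Q_{t,\mu_t})+\epsilon_t(\sigma)+\epsilon_t\big).
\]
\end{lemma}
\begin{proof}
Under both $P_{t,\sigma}$ and $P_{t,\mu_t}$ the arm has law $\pi_t$. Given the arm $a$, let $p_a$ and $p_a'$ be the two reward laws. Their means are $x_{t,a}^\top\E_\sigma\theta$ and $x_{t,a}^\top\bar\theta_t$, and their second moments are at most $4$. By Cauchy--Schwarz,
\[
\big(x_{t,a}^\top(\E_\sigma\theta-\bar\theta_t)\big)^2\le D^2(p_a,p_a')\sum_rr^2\Big(\sqrt{p_a(r)}+\sqrt{p'_a(r)}\Big)^2\le16D^2(p_a,p_a').
\]
Averaging over $a\sim\pi_t$ gives $\|\E_\sigma\theta-\bar\theta_t\|_{\Sigma_t}^2\le16D^2(P_{t,\sigma},P_{t,\mu_t})$. Now apply the triangle inequality through $Q_{t,\sigma}$ and $Q_{t,\mu_t}$, and then joint convexity.
\end{proof}

For a distribution $\mu$, a set $S$ of rounds whose menus are given, and a scalar or vector function $f$ of $\omega$, define
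\[
\Phi(\mu,S,f):=\min_{(g_s)}\E_\mu\Big[\Big\|f-\sum_{s\in S}g_s(a_s^*)\Big\|^2+\sum_{s\in S}\|g_s(a_s^*)\|^2\Big],
\]
where each $g_s$ is a function on $[K]$.

\begin{lemma}\label{lem:ridge}
Let $\Pi_s$, $G$, $W$ and the inner product be formed from $\mu$ and $S$. Then:
\begin{itemize}
\item[(i)] $\Phi$ is concave in $\mu$, and $0\le\Phi(\mu,S,f)=\langle f,Wf\rangle\le\|f\|_\mu^2$;
\item[(ii)] $\Phi(\mu,S,f-\E_\mu f)\le\Phi(\mu,S,f)$;
\item[(iii)] $\Phi(\mu,S\cup\{t\},f)\le\Phi(\mu,S,f)-\frac12\|\Pi_tWf\|_\mu^2$ for $t\notin S$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A minimum of linear functions of $\mu$ is concave. Let $f'$ be the residual $f-\sum_sg_s(a_s^*)$ at the minimum. The first-order conditions are $g_s(a_s^*)=\Pi_sf'$. Hence $f'=Wf$, and the minimum equals $\langle f',(I+G)f'\rangle=\langle f,Wf\rangle$. Finally, $0\preceq W\preceq I$.

(ii) Constants are eigenfunctions of the self-adjoint operator $W$. The quadratic form therefore splits into nonnegative contributions from $\E_\mu f$ and $f-\E_\mu f$.

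(iii) Take $g:=\frac12\Pi_tWf$ as the term for round $t$ and minimize over the other terms. This gives the upper bound
\[
\langle f-g,W(f-g)\rangle+\|g\|_\mu^2\le\langle f,Wf\rangle-2\langle g,Wf\rangle+2\|g\|_\mu^2=\langle f,Wf\rangle-\tfrac12\|\Pi_tWf\|_\mu^2 .\qedhere
\]
\end{proof}

Let $\varphi(y):=(1+y)\log(1+y)-y\log y$, with $\varphi(0)=0$. This function is nonnegative and concave, and $\varphi''(y)=-1/(y(1+y))$.

\begin{lemma}\label{lem:entropy}
Every probability vector $(p_1,\dots,p_K)$ satisfies $\sum_a\varphi(mp_a)\le3H$. Moreover, for $y>0$ and $\zeta\ge0$,
\[
\varphi(y\zeta)\le\varphi(y)+y\varphi'(y)(\zeta-1)-\frac y{1+y}\big(\sqrt\zeta-1\big)^2 .
\]
\end{lemma}
\begin{proof}
By concavity and \eqref{eq:facts}, the sum is at most
\[
K\varphi(m/K)=K\log(1+m/K)+m\log(1+K/m)\le m+H\le3H .
\]
By Taylor's formula, $\varphi(y)+y\varphi'(y)(\zeta-1)-\varphi(y\zeta)$ equals
\[
\int_1^\zeta\frac{(\zeta-s)\,y}{s(1+ys)}\,ds\ \ge\ \frac y{1+y}\int_1^\zeta\frac{\zeta-s}{s\max\{1,s\}}\,ds .
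\]
The last integral is $\zeta-1-\log\zeta$ for $\zeta\ge1$, and $\zeta\log\zeta-\zeta+1$ for $\zeta\le1$. Both are at least $(\sqrt\zeta-1)^2$, by $\log s\le s-1$ at $s=\sqrt\zeta$ and at $s=1/\sqrt\zeta$ respectively. The case $\zeta=0$ follows by continuity.
\end{proof}

We can now prove the five parts of Lemma~\ref{lem:budgets}.

\paragraph{Part (a).}
Let $Z:=\theta+\sqrt{\Gamma/T}\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of everything else. Let $\sigma$ be the law of $\omega$ given $(\F_t,Z)$. Then
\[
v_t=\E_t\|\theta-\E_\sigma\theta\|_{\Sigma_t}^2+\E_t\|\E_\sigma\theta-\bar\theta_t\|_{\Sigma_t}^2 .
\]
The conditional mean is the best predictor, so the first term is at most $\E_t\|\theta-Z\|_{\Sigma_t}^2=(\Gamma/T)\tr\Sigma_t\le\Gamma/T$.

Given $\omega$, the variable $Z$ is independent of the transcript. Hence $Q_{t,\sigma}$ is the law of $o_t$ given $(\F_t,Z)$. Also $\E_t\epsilon_t(\sigma)=\epsilon_t$. By Lemma~\ref{lem:shift}, the second term has expectation at most $48(\mathrm I(Z;o_t\mid\F_t)+2\E\epsilon_t)$, where $\mathrm I$ denotes mutual information. The chain rule, data processing and the Gaussian maximum-entropy bound give
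\[
\sum_t\mathrm I(Z;o_t\mid\F_t)\le\mathrm I(Z;\F_{T+1})\le\mathrm I(Z;\theta)\le\frac d2\log\Big(1+\frac T{d\Gamma}\Big)\le\Gamma,
\]
using $\|\theta\|\le1$ and \eqref{eq:facts}. With \eqref{eq:eps}, we obtain $\sum\E v_t\le\Gamma+48(\Gamma+2\kappa)$.

\paragraph{Part (b).}
Since $V_t\succeq2\Gamma I\succeq I$, every context has $\|x\|_{V_t^{-1}}^2\le1$. The elliptical potential argument uses $y\le2\log(1+y)$ on $[0,1]$ and gives, on every path,
\[
\sum_t\|x_t\|_{V_t^{-1}}^2\le2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log\Big(1+\frac T{2d\Gamma}\Big)\le4\Gamma .
\]
Under each $P_{t,\omega}$, the mean of $\|x_t\|^2_{V_t^{-1}}$ is $w_t$. By \eqref{eq:change}, $w_t\le2\E_t\|x_t\|_{V_t^{-1}}^2+2\epsilon_t$. Sum over $t$ and use \eqref{eq:eps}.

\paragraph{Part (c).}
Let $\tilde\theta:=\theta-\bar\theta_t$ and $\Phi_t:=\Phi(\mu_t,S_t,V_t^{1/2}\tilde\theta)$, so that $\Phi_1\le2\Gamma$. By Lemma~\ref{lem:ridge}(i), $\Phi(\mu,S,V^{1/2}f)$ is linear in $V$. Together with Lemma~\ref{lem:ridge}(ii), this gives
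\[
\Phi_{t+1}\le\Phi(\mu_{t+1},S_{t+1},V_{t+1}^{1/2}\tilde\theta)\le\Phi(\mu_{t+1},S_{t+1},V_t^{1/2}\tilde\theta)+\E_{\mu_{t+1}}(x_t^\top\tilde\theta)^2 .
\]
Apply $\E_t$. By concavity and Lemma~\ref{lem:ridge}(iii), the first term contributes at most $\Phi_t-b_te_t/2$. The second contributes $\E_t(x_t^\top\tilde\theta)^2$, which is at most $2v_t+8\epsilon_t$ by \eqref{eq:change}, since $(x_t^\top\tilde\theta)^2\le4$.

The mark $b_t$ is independent of $e_t$. Telescoping and using part (a),
\[
\frac q2\sum_t\E e_t\le2\Gamma+2(49\Gamma+96\kappa)+8\kappa\le200(\Gamma+\kappa).
\]

\paragraph{Part (d).}
Let $\Psi_t:=\sum_{C\in\mathcal C_t}\Phi(\mu_t,S_t,\one_C)\ge0$, so that $\Psi_1=0$. If round $t$ is marked, its $K$ cells form a partition, so by Lemma~\ref{lem:ridge}(i) they contribute at most $1$ to $\Psi_{t+1}$. For the older cells, use concavity and Lemma~\ref{lem:ridge}(iii). This gives
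\[
\E_t\Psi_{t+1}\le\Psi_t-\tfrac12b_t\gamma_t+b_t .
\]
Since $b_t$ is independent of $\gamma_t$, telescoping yields $\frac q2\sum\E\gamma_t\le qT$.

\paragraph{Part (e).}
For a cell with $p_C>0$, abbreviate the conditional law $\mu_t(\cdot\mid C)$ by $C$ in $Q_{t,C}$ and $\epsilon_t(C)$. Put
\[
\Upsilon_t:=\sum_{C\in\mathcal C_t}\varphi(m\mu_t(C)),\qquad
J_t':=\sum_{C\in\mathcal C_t}\frac{mp_C}{1+mp_C}D^2(Q_{t,C},Q_{t,\mu_t}).
\]
After $o_t$ is seen, the $Q$-posterior mass of $C$ is $p_C\zeta$, where $\zeta=Q_{t,C}(o_t)/Q_{t,\mu_t}(o_t)$. We have $\E_t\zeta=1$ and $\E_t(\sqrt\zeta-1)^2=D^2(Q_{t,C},Q_{t,\mu_t})$. By Jensen's inequality, further conditioning on the next menu cannot increase the expectation of $\varphi$. Lemma~\ref{lem:entropy}, applied to the older cells and to the new ones, therefore gives
\[
\E_t\Upsilon_{t+1}\le\Upsilon_t-J_t'+3Hb_t .
\]
As $\Upsilon_1=0$ and $\Upsilon_{T+1}\ge0$, we get $\sum\E J_t'\le3qTH$.

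The cells of each marked round form a partition, so $\sum_Cp_C(\epsilon_t(C)+\epsilon_t)=2|S_t|\epsilon_t$. Lemma~\ref{lem:shift} then gives $J_t\le48(J_t'+2m|S_t|\epsilon_t)$. Finally, $|S_t|$ is independent of $\epsilon_t$ and has mean at most $qT$. Hence $\sum\E J_t\le48\,qT(3H+2m\kappa)$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
The gap $\theta^\top(x_t^*-x_t)$ lies in $[0,2]$. Its mean is $R_t$ when $\omega\sim\mu_t$ and $o_t\sim P_{t,\omega}$. Replacing $P_{t,\omega}$ by $Q_{t,\omega}$ changes this mean by at most $2\sqrt{\epsilon_t}$. By \eqref{eq:eps},
\begin{equation}\label{eq:QR}
\E_Q\Reg(T)\le\sum_t\E R_t+2\sqrt{T\kappa}.
\end{equation}

Write $\Gamma':=\Gamma+\kappa$ and $H':=H+m\kappa$. Lemmas~\ref{lem:immediate} and~\ref{lem:budgets} and Cauchy--Schwarz give $\sum\E R_t\le10\sqrt{mT\Gamma'}$. For every $q\in(0,1]$ they also give
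\[
\sum_t\E R_t\le\sqrt{8\Gamma'\cdot400\Gamma'/q}+\sqrt{\tfrac94T\cdot144\,qTH'}\le\frac{57\,\Gamma'}{\sqrt q}+18T\sqrt{qH'} .
\]
If $\Gamma'\le T\sqrt{H'}$, take $q=\Gamma'/(T\sqrt{H'})$ to obtain $\sum\E R_t\le75H'^{1/4}\sqrt{T\Gamma'}$. Otherwise this last expression exceeds $2T$, and the same bound holds trivially. Since $\min\{H',m^2\}\ge1$, inequality \eqref{eq:QR} yields $\E_Q\Reg(T)\le B_T(\kappa)$. For $\alpha=0$ we have $Q=P$ and $\kappa=0$.

Now let $\alpha=\ell/B_T(\ell)$. The function $B_T$ is nondecreasing, and $B_T(\kappa)\le(\kappa/\ell)^{3/4}B_T(\ell)$ for $\kappa\ge\ell$. Thus $\alpha B_T(\kappa)\le\max\{\ell,\kappa\}$, and \eqref{eq:gibbs} gives $\log\E_Pe^{\alpha\Reg(T)}\le\ell$.
\end{proof}

We prove the theorem in three steps. In the first two, $T$ is fixed and $\alpha=\ell/B_T(\ell)$.

\paragraph{Removing the prior.}
Fix $\mathcal X$ and $\mathcal Y$. There are finitely many deterministic policies, say $N$. Each finite environment gives a vector in $\R^N$ that lists $\E e^{\alpha\Reg(T)}$ for these policies. A point in the convex hull of these vectors corresponds to a finitely supported prior.

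An RBPS policy for that prior is a mixture of deterministic policies. By Proposition~\ref{prop:bayes}, some coordinate of the point is therefore at most $e^\ell$. So the convex hull is disjoint from the open convex set $(e^\ell,\infty)^N$. A separating hyperplane has a nonzero, nonnegative normal vector, which we normalize to sum to one. The corresponding mixture $\pi^\circ$ of deterministic policies satisfies
\begin{equation}\label{eq:finite}
\E e^{\alpha\Reg(T)}\le e^\ell\qquad\text{in every finite environment.}
\end{equation}

\paragraph{Removing finiteness.}
Let $1/\varepsilon\ge4$ be an integer. Let $\mathcal X$ be a finite $\varepsilon$-net of $\mathbb B$, and let $\mathcal Y$ be the set of multiples of $\varepsilon$ in $[-1/\varepsilon,1/\varepsilon]$. In a general environment $\omega$, the learner runs $\pi^\circ$ on rounded data. It replaces each context $x$ by a nearest point $\tilde x\in\mathcal X$. It clips each reward $r$ to $[-1/\varepsilon,1/\varepsilon]$ and rounds it toward zero, obtaining $\tilde r\in\mathcal Y$.

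We have $|\tilde r|\le|r|$ and $|\tilde r-r|\le\varepsilon+\varepsilon r^2/4$. By \eqref{eq:model}, given $(\F_t,a_t)$, the rounded reward has second moment at most $2$. Its mean $y'$ is within $3\varepsilon$ of $y:=\theta^\top\tilde x_t\in[-1,1]$.

Define an auxiliary environment that runs $\omega$ privately and displays the rounded data, with one exception. If $y>y'$, it displays the reward $2$ in place of $\tilde r_t$ with probability $(y-y')/(2-y')$. If $y<y'$, it displays $-2$ with probability $(y'-y)/(2+y')$. These probabilities are at most $3\varepsilon$. The displayed reward has conditional mean exactly $y$ and second moment at most $4$. Both properties persist when the private state is integrated out, so this is a finite environment.

Let $\widetilde\Reg$ be the regret computed from the rounded contexts. Then $\Reg(T)\le\widetilde\Reg+2\varepsilon T$. Couple the real and auxiliary runs so that they agree until the first replacement. Given the real run, no replacement occurs with probability at least $(1-3\varepsilon)^T$. By \eqref{eq:finite}, in the real environment
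\begin{equation}\label{eq:fixedT}
\E e^{\alpha\Reg(T)}\le e^{2\alpha\varepsilon T}(1-3\varepsilon)^{-T}e^\ell\le e^{2\ell}
\end{equation}
once $\varepsilon$ is small enough in terms of $d$, $K$, $T$ and $\ell$.

\paragraph{Removing knowledge of the horizon.}
Split time into epochs of lengths $2^j$, $j\ge0$. In each epoch, start afresh the policy built above for that length. Given the past, the environment within an epoch is again an environment. So the regret $\Reg_j\ge0$ of epoch $j$ satisfies $\E\exp(\ell\Reg_j/B_{2^j}(\ell))\le e^{2\ell}$ by \eqref{eq:fixedT}.

The epochs with $2^j\le T$ cover the first $T$ rounds. Since $B_T(\ell)/\sqrt T$ is nondecreasing in $T$, we have $\bar B:=\sum_{2^j\le T}B_{2^j}(\ell)\le4B_T(\ell)$. Convexity of the exponential, with weights $B_{2^j}(\ell)/\bar B$, gives
\[
\E\exp\Big(\frac{\ell\,\Reg(T)}{4B_T(\ell)}\Big)\le e^{2\ell}.
\]
By Markov's inequality, $\Reg(T)>12B_T(\ell)$ has probability at most $e^{-\ell}\le\delta$. By Jensen's inequality, $\E\Reg(T)\le8B_T(\ell)$. The last claim of the theorem follows from $m\le2H$, $m\le d$ and $1\le2\Gamma_T$. \qed

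\section{Proof of Lemma \ref{lem:code}}\label{app:code}

We give three constructions and then choose among them.

\paragraph{The sign code.}
The code $\{1,-1\}\subset\R$ is $\frac12$-hard. The two laws of the transcript have relative entropy $2n\beta^2$. The mean $\E u_{a_t}u_{i_*}$ is at most their total variation distance. By Pinsker's inequality this is at most $\sqrt{n\beta^2}\le\sqrt{1/2}<3/4$.

\paragraph{Quadratic codes.}
Let $p\ge17$ be prime and let $L$ be an integer with $16\le L\le p$. Take the $M=pL$ vectors
\[
p^{-1/2}\big(e^{2\pi\mathrm i(rj^2+sj)/p}\big)_{j=0}^{p-1}\in\mathbb C^p\cong\R^{2p},\qquad0\le r<L,\quad0\le s<p .
\]
Distinct vectors with the same $r$ are orthogonal, and a quadratic Gauss sum has modulus $\sqrt p$. Hence $|u_a^\top u_i|\le p^{-1/2}$ for $a\ne i$. We claim that this code is $(\frac18p\log L)$-hard.

Let $n\beta^2\le\frac18p\log L$ and $n_0:=\lceil n/p\rceil$. Let $E_i$ be the event that arm $i$ is selected at least $n_0$ times. Write $\mathbb P_i$ for the law given $i_*=i$, and $\mathbb P_0$ for the law when all mean rewards are zero.

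Stop the run when arm $i$ is selected for the $n_0$-th time, before that reward is seen, or else after round $n$. The stopped transcript determines $E_i$. The relative entropy of its law under $\mathbb P_i$ with respect to its law under $\mathbb P_0$ is at most
\[
\frac{\beta^2}2\Big(n_0-1+\frac np\Big)\le\frac{n\beta^2}p\le\frac18\log L .
\]
At most $p$ of the events $E_i$ occur together, so $\frac1M\sum_i\mathbb P_0(E_i)\le1/L$. Put $\bar p:=\frac1M\sum_i\mathbb P_i(E_i)$. Data processing and joint convexity of the binary relative entropy give $\bar p\log L-\log2\le\frac18\log L$. Thus $\bar p\le3/8$, and
\[
\frac1n\sum_t\E\,u_{a_t}^\top u_{i_*}\le\bar p+\frac{n_0-1}n+\frac1{\sqrt p}\le\frac38+\frac1{17}+\frac1{\sqrt{17}}<\frac34 .
\]

\paragraph{Products.}
Given an $h$-hard code and an integer $q\ge1$, take all $M^q$ concatenations $q^{-1/2}(u_{i_1},\dots,u_{i_q})$. The inner product of two of them is the average of the $q$ inner products of their components. Condition on all components of the hidden index except one. Their contribution to the reward is then known, and what remains is the original planted problem with amplitude $\beta/q$. Averaging over the components shows that the product is $q^2h$-hard.

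\paragraph{Choice of the code.}
The inequalities $\frac12\le h\le(\text{dimension})^2$ and $\log M\le3\sqrt h$ hold for the sign code. They hold for quadratic codes because $2\log p\le1.5\sqrt p\le3\sqrt{p\log(16)/8}$. Products preserve them, and a code of smaller dimension embeds in $\R^k$. It remains to make $h$ large, with $M\le K$ and dimension at most $k$. The primes below exist by Bertrand's postulate.

\emph{Case 1: $k<68$ or $K<544$.} Here $\min\{k\log(1+K/k),k^2\}\le\min\{K,k^2\}\le68^2$, so the sign code suffices.

\emph{Case 2: $k\ge68$ and $544\le K\le k^2$.} Let $y:=\min\{k/2,K/16\}\ge34$. Use the quadratic code with a prime $p\in[y/2,y]$ and $L:=\min\{p,\lfloor K/p\rfloor\}\ge16$. If $K\le8k$, then $p\ge K/32$, so $h\ge K/256\ge k\log(1+K/k)/256$. If $K>8k$, then $p\ge k/4$ and $L\ge K/(4k)$. Hence $L^2\ge16L\ge1+K/k$ and $h\ge k\log(1+K/k)/64$.

\emph{Case 3: $k\ge68$ and $K>k^2$.} Let $q$ be the largest integer in $[1,k/68]$ with $(k/q)^{2q}\le K$. Take a prime $p\in[k/(4q),k/(2q)]$ and the $q$-fold product of the quadratic code with $L=p$. It has $p^{2q}\le K$ vectors, dimension $2pq\le k$, and $h\ge kq\log(p)/32$. If $q+1>k/68$, then $q\ge k/136$, so $h$ is of order at least $k^2$. Otherwise, maximality of $q$ gives
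\[
\log K<2(q+1)\log\frac k{q+1}\le4q\log(4p)\le8q\log p ,
\]
so $h\ge k\log(K)/256\ge k\log(1+K/k)/256$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The $k+1$ smallest eigenvalues of $\Lambda$ are at most $\tr(\Lambda)/(d-k)\le2\tr(\Lambda)/d$. The span of their eigenvectors contains a $k$-dimensional subspace orthogonal to $\widehat\theta$. On this subspace, $\|x\|^2\le(2\tr(\Lambda)/d)\,x^\top\Lambda^{-1}x$. A basis of it that is orthonormal for $\Lambda^{-1}$ gives the columns of $A$.

(a) Condition on the augmented past. Then $A^\top\theta\sim\mathcal N(0,I_k)$. The vectors $Y$ and $Y':=\sqrt{1-\rho^2}A^\top\theta-\rho\xi$ are independent standard Gaussians, and $A^\top\theta=\rho Y+\sqrt{1-\rho^2}\,Y'$.

Put $\chi:=\|Y\|/\sqrt k$ and $\zeta:=O^\top Y'$. The direction of $Y$ is uniform and independent of $(\chi,i_*)$. So $O$ is Haar distributed given $(\chi,i_*)$. It follows that $O$, $i_*$, $\chi$ and $\zeta$ are independent, with $\zeta\sim\mathcal N(0,I_k)$. The mean reward of arm $a$ is
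\begin{equation}\label{eq:means}
\psi\,u_a^\top O^\top A^\top\theta=\Delta\chi\,u_a^\top u_{i_*}+\frac\Delta z\,u_a^\top\zeta .
\end{equation}

Condition also on $(O,\chi,\zeta)$. The menu is then fixed, $i_*$ is uniform, and the last term in \eqref{eq:means} is a known offset. The learner thus faces the planted problem with amplitude $\Delta\chi$. Hardness applies when $\chi\le4$. In every case, $1-u_a^\top u_{i_*}\ge0$.

We have $\E\chi^2=1$, and $\E\chi\ge\E\|Y\|_1/k=\sqrt{2/\pi}$. Hence $\E[\chi\one\{\chi\le4\}]\ge\sqrt{2/\pi}-\frac14\ge\frac12$. Also $\E u_{i_*}^\top\zeta=0$ and $\E\max_au_a^\top\zeta\le\sqrt{2\log M}$. Comparing the learner with arm $i_*$, the mean regret is at least
\[
n\Delta\Big(\frac14\cdot\frac12-\frac{\sqrt{2\log M}}z\Big)\ge\frac{n\Delta}{16},
\]
because $z^2\ge1536\sqrt h\ge512\log M$.

By \eqref{eq:means}, the regret is at most $2n\Delta(\chi+z^{-1}\max_a|u_a^\top\zeta|)$. Since $\E e^{(u_a^\top\zeta)^2/4}=\sqrt2$, Jensen's inequality gives $\E\max_a(u_a^\top\zeta)^2\le4\log(\sqrt2M)\le6\log M$. The $L^2$ norm of the regret is therefore at most $2n\Delta(1+\sqrt{6/512})\le3n\Delta$.

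(b) The vector $Y$ is a linear Gaussian observation of $\theta$, and $(O,i_*)$ depends on $\theta$ only through $Y$. Each reward is a linear Gaussian observation whose context is determined by the variables already conditioned on. So the new posterior is Gaussian, with
\[
\Lambda'=\Lambda+\frac{\rho^2}{1-\rho^2}AA^\top+\sum_{t\text{ in the block}}x_tx_t^\top .
\]
Since $\rho^2/(1-\rho^2)=z^2/k$, we get $\tr\Lambda'\le\tr\Lambda+(z^2+n\psi^2)\|A\|_{\rm op}^2$. Both $k$ and $z^2$ are at least $\sqrt h$, so
\[
n\psi^2\le\frac h{16}\Big(\frac1k+\frac1{z^2}\Big)\le\frac{\sqrt h}8\le z^2 .
\]
This proves (b).
\end{proof}

We now prove the theorem. Draw $\theta\sim\mathcal N(0,10^{-4}d^{-1}I)$, so that initially $\tr\Lambda=10^4d^2$. Set
\[
z^2:=1536\sqrt h\,\max\Big\{1,\frac d\Gamma\Big\},\quad
N:=\Big\lceil\frac\Gamma{6144\sqrt h}\Big\rceil,\quad
n:=\Big\lfloor\frac TN\Big\rfloor,\quad
\Delta^2:=10^{-6}\min\Big\{1,\frac{\sqrt h\,\Gamma}T\Big\}.
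\]
Play $N$ blocks of length $n$, and show only zero contexts afterwards. Since $\Gamma\le\sqrt T$, we have $N\le T$, and hence $Nn\ge T/2$. Also $n\Delta^2\le6144\cdot10^{-6}h\le h/16$. So Lemma~\ref{lem:block} applies to every block, by induction.

\paragraph{The contexts lie in the unit ball.}
Put $y:=\sqrt T/d$. Then
\[
\frac{4(N-1)z^2}d\le\max\Big\{\frac\Gamma d,1\Big\}\le1+\log(1+y).
\]
By Lemma~\ref{lem:block}(b), $\tr\Lambda\le10^4d^2e(1+y)$ at the start of every block. Since $d/k\le3$, every context satisfies
\[
\|x\|^2\le\frac{2\psi^2\tr\Lambda}d\le2\cdot10^4\,e(1+y)\,\Delta^2\Big(3+\frac d{z^2}\Big).
\]
From $\sqrt h\le d$ and $\Gamma\le\sqrt T$ we get
\[
\Delta^2\le10^{-6}\min\{1,1/y\},\qquad
\frac{\Delta^2d}{z^2}\le10^{-6}\,\frac{\Gamma\min\{d,\Gamma\}}T\le10^{-6}\min\{1,1/y\}.
\]
As $(1+y)\min\{1,1/y\}\le2$, it follows that $\|x\|^2\le0.16\,e<1$.

\paragraph{Restricting the parameter to the unit ball.}
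By Lemma~\ref{lem:block}(a) and Minkowski's inequality, $\E\Reg(T)\ge Nn\Delta/16$ and $\E[\Reg(T)^2]\le(3Nn\Delta)^2$. By Markov's inequality, $\|\theta\|>1$ has probability at most $10^{-4}$. Cauchy--Schwarz then gives
\[
\E\big[\Reg(T)\one\{\|\theta\|\le1\}\big]\ge\Big(\frac1{16}-\frac3{100}\Big)Nn\Delta\ge\frac{T\Delta}{64}.
\]
So for some fixed $\theta\in\mathbb B$, the construction is an environment with
\[
\E\Reg(T)\ge\frac{T\Delta}{64}=\frac1{64000}\min\big\{T,\ h^{1/4}\sqrt{T\Gamma}\big\}.
\]
Finally, $d/3\le k\le d$, so Lemma~\ref{lem:code} gives $h\ge(c/9)\min\{H,d^2\}$, where $c$ is the constant of that lemma. \qed

\end{document}
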